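# Learning Generalized Energy Based Models without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The base of a generalized energy based model is trained by descending the KALE divergence. Arbel, Zhou and Gretton proved a gradient formula and a convergence guarantee for this step. They assumed a compact family of energies and networks with Lipschitz gradients, which excludes ReLU networks. We remove both the smoothness and the compactness. For Lipschitz energies the formula can fail on an open set of parameters, and we show that two nested perturbations of the generator's weights restore it. Stochastic descent then has only Clarke stationary accumulation points. A momentum variant finds a $(\delta,\varepsilon)$-stationary point after $O(\delta^{-1}\varepsilon^{-3})$ fits of the energy, independently of the dimension. For piecewise smooth networks we also prove an exact gradient formula, with no regularity assumption on the data or latent distribution beyond integrability. This extends Pauwels' envelope theorem from definable functions to their expectations.

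## 1 Introduction

Generalized energy based models (GEBMs) were introduced by Arbel et al. (2021) for data with low intrinsic dimension. A generator supplies the support of the model, and an energy redistributes mass on it. As in adversarial training, the generator minimizes a loss that is itself a maximum, here the KL Approximate Lower-bound Estimate (KALE). Training rests on an envelope argument: fit the energy, freeze it, and differentiate through the generator.

The main theorem of Arbel et al. (their Theorem 5) justifies this argument when the energies form a compact family and the energies, the generator and their gradients are all Lipschitz. The ReLU networks in their image experiments do not have Lipschitz gradients. This matters because an optimal energy may have a crease along the support of the base, exactly where its gradient is evaluated. Houdard et al. (2021) observed the same phenomenon for Wasserstein losses.

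In this paper we keep only the Lipschitz and moment assumptions. We construct an estimate of the gradient from one approximately optimal energy, and prove both almost sure convergence to stationarity and a finite-time bound. The bound has the order that is optimal for stochastic first-order minimization of Lipschitz functions, although our loss is a supremum over an arbitrary class with no concavity assumed. For piecewise smooth networks we also identify the gradient exactly: it is the formula of Arbel et al., with the slopes at the creases chosen so that the energy is stationary.

Section 2 fixes the setting. Section 3 states the results, Section 4 discusses related work, and Section 5 gives two examples. The proofs are in the appendices.

## 2 Generalized energy-based models

A **base** $\mathbb G_\theta$ is the law of $G_\theta(z)$, where $\theta\in\mathbb R^d$ and $z$ has a fixed law $\eta$ on $\mathbb R^q$. An **energy** $E$ from a nonempty class $\mathcal E$ reweights the latent variable by the density
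$$p_{\theta,E}(z)=\frac{e^{-E(G_\theta(z))}}{Z(\theta,E)},\qquad Z(\theta,E)=\int e^{-E(G_\theta(z))}\,d\eta(z).$$
For a data distribution $\mathbb P$, the generalized likelihood and its variational form are
$$\mathcal L(\theta,E)=-\int E\,d\mathbb P-\log Z(\theta,E),\qquad \mathcal F(\theta,E,A)=1-\int E\,d\mathbb P-A-e^{-A}Z(\theta,E).$$
The loss for the base is
$$\mathcal K(\theta)=\mathrm{KALE}(\mathbb P\|\mathbb G_\theta)=\sup_{E\in\mathcal E}\mathcal L(\theta,E)=\sup_{E\in\mathcal E,\,A\in\mathbb R}\mathcal F(\theta,E,A).$$
A **$\tau$-optimal fit** to a base is a pair $(E,A)$ that comes within $\tau$ of the last supremum. Fits may be random and are assumed measurable.

**Assumption (I).** The distribution $\mathbb P$ has a finite first moment. Every $E\in\mathcal E$ is $L_e$-Lipschitz. The map $G_\theta(z)$ is $L_b$-Lipschitz in $z$ and $a(z)$-Lipschitz in $\theta$. With $\ell=L_eL_b$,
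$$\int e^{\ell\|z\|}d\eta<\infty,\qquad \int a(z)^2e^{2\ell\|z\|}d\eta<\infty .$$

These are the hypotheses of Arbel et al., with the parametrization and compactness of $\mathcal E$ and every condition on gradients deleted. In particular, weights may be clipped inside the networks to make the constants uniform. Since $p_{\theta,E}(z)\le e^{\ell\|z\|}/\int e^{-\ell\|z\|}d\eta$, we can fix positive constants $\Lambda,V$ such that, for all $\theta$ and $E$,
$$L_e\int a\,p_{\theta,E}\,d\eta\le\Lambda,\qquad L_e^2\int a^2p_{\theta,E}^2\,d\eta\le V^2. \tag{1}$$

**The earlier theorem.** Under their stronger hypotheses, Arbel et al. show that $\mathcal K$ is Lipschitz and weakly convex. For almost every $\theta$, an optimal energy $E^\star$ gives
$$\nabla\mathcal K(\theta)=\int\nabla_xE^\star(G_\theta(z))\,\nabla_\theta G_\theta(z)\,p_{\theta,E^\star}(z)\,d\eta(z). \tag{2}$$
They conclude that subgradient methods converge to local optima. Their argument gives stationarity, and the conclusion has to be read in that sense (see Section 5).

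**Stationarity.** Let $\partial\mathcal K$ be the Clarke subdifferential and put
$$\partial_\delta\mathcal K(\theta)=\operatorname{conv}\bigcup_{\|\theta'-\theta\|\le\delta}\partial\mathcal K(\theta').$$
A point is *Clarke stationary* if $0\in\partial\mathcal K(\theta)$. It is *$(\delta,\varepsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta\mathcal K(\theta))\le\varepsilon$ (Goldstein, 1977; Zhang et al., 2020).

## 3 Learning the base

### 3.1 Optimal energies are not enough

Under (I), an optimal energy can be independent of the data. Knowing the value of the loss as well does not repair this cheaply.

**Proposition 1.** *Let $d\ge4$, $G_\theta(z)=\theta$ and $\mathcal E=\{x\mapsto-\|x-\psi\|:\psi\in\mathbb R^d\}$. Let $\mathbb P$ be the point mass at an unknown $x^\star$ with $\|x^\star\|=4\delta$. The energy $x\mapsto-\|x-\theta\|$ is optimal at $\theta$. Suppose that a randomized method learns about $\mathbb P$ only by choosing $\theta$ and receiving this energy together with $\mathcal K(\theta)$. If it makes at most $d/4$ requests, then for some $x^\star$ its output is $(\delta,\frac12)$-stationary with probability at most $2/3$.*

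The proof is in Appendix C.

### 3.2 Lipschitz energies and generators

Fix a smooth probability density $\varphi$ supported in the unit ball of $\mathbb R^d$, and let $\kappa=\sup_{\|e\|=1}\int|\partial_e\varphi|$. Integration by parts gives $\kappa\ge1$. Mollifying the uniform density on the ball of radius $1/2$ gives a choice with $\kappa=O(\sqrt d)$. For $u\sim\varphi$, define
$$\mathcal K_r(y)=\mathbb E\,\mathcal K(y+ru),\qquad \mathbb G^\sigma_\theta=\text{law of }G_{\theta+\sigma u}(z).$$

**Estimating the gradient.** Given $r>0$ and $0<b\le\Lambda$, set
$$\sigma=\min\Big\{\frac1{8\Lambda},\frac{rb}{3\kappa\Lambda}\Big\},\qquad \tau=\frac{b^2\sigma}{72\kappa\Lambda},\qquad M=\Big\lceil\frac{V^2}{\Lambda^2}\Big\rceil. \tag{3}$$

> **Algorithm 1: gradient estimate at $y$**
> 1. Draw $u\sim\varphi$ and put $\theta=y+ru$.
> 2. Take a $\tau$-optimal fit $(E,A)$ to the base $\mathbb G_\theta^\sigma$.
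> 3. Draw fresh independent $(u_i,z_i)\sim\varphi\otimes\eta$ for $i\le M$, and put $\theta_i=\theta+\sigma u_i$.
> 4. Return $g=\frac1M\sum_i e^{-E(G_{\theta_i}(z_i))-A}\;\nabla_{\theta'}\big[E(G_{\theta'}(z_i))\big]\big|_{\theta'=\theta_i}$.

The last line is the sample version of (2). Its derivatives exist almost surely by Rademacher's theorem, because the $u_i$ are drawn after $E$ has been chosen.

The small perturbation $\sigma$ makes the envelope argument valid for a loss that is uniformly close to $\mathcal K$. The larger perturbation $r$ turns uniform closeness into closeness of gradients.

**Using the estimate.** For the finite-time bound we use the following routine of Cutkosky et al. (2023).

> **Algorithm 2: a sweep from $x_0$, with radius $\zeta$, length $T$ and scale $B$**
>
> Put $v_1=0$. For $t=1,\dots,T$:
> 1. Draw $c_t$ uniformly in $[0,1]$ and obtain a gradient estimate $g_t$ at $y_t=x_{t-1}+c_tv_t$.
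> 2. Put $x_t=x_{t-1}+v_t$.
> 3. Let $v_{t+1}$ be the projection of $v_t-\zeta g_t/(BT^{3/2})$ onto the ball of radius $\zeta/T$ about $0$.

**Theorem 2.** *Assume (I). In (c) and (d), assume also that $\inf\mathcal K>-\infty$, as holds when $0\in\mathcal E$.*

*(a) $\mathcal K$ is finite and $\Lambda$-Lipschitz, hence differentiable almost everywhere.*

*(b) For every $y$, the output of Algorithm 1 satisfies*
$$\|\mathbb Eg-\nabla\mathcal K_r(y)\|\le b,\qquad \mathbb E\|g\|^2\le4\Lambda^2. \tag{4}$$
*At every point $y$ where $\mathcal K$ is differentiable, $\mathbb Eg\to\nabla\mathcal K(y)$ as $r,b\to0$.*

*(c) Let $\theta_{n+1}=\theta_n-\gamma_ng_n$, where $g_n$ is the estimate at $\theta_n$ with parameters $r_n\downarrow0$ and $b_n\le\Lambda$. Suppose that $\gamma_n>0$ and*
$$\sum\gamma_n=\infty,\qquad\sum\gamma_n^2/r_n<\infty,\qquad\sum\gamma_nb_n<\infty.$$
*Then almost surely $\mathcal K(\theta_n)$ converges and every accumulation point of $(\theta_n)$ is Clarke stationary.*

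*(d) Let $\delta>0$, $0<\varepsilon\le\Lambda$, and let $\Delta>0$ be an upper bound on $\mathcal K(\theta_0)-\inf\mathcal K$. Put*
$$r=\min\{\delta/2,\Delta/\Lambda\},\quad b=\varepsilon/4,\quad T=\lceil256\Lambda^2/\varepsilon^2\rceil,\quad S=\lceil16\Delta/(\delta\varepsilon)\rceil.$$
*Run $S$ consecutive sweeps from $\theta_0$, with radius $\delta/2$, length $T$ and scale $2\Lambda$. Let $\hat\theta$ be the starting point of a uniformly chosen sweep. Then*
$$\mathbb E\operatorname{dist}\big(0,\partial_\delta\mathcal K(\hat\theta)\big)\le\varepsilon.$$

The proof is in Appendix A. An admissible schedule in (c) is $\gamma_n=n^{-3/4}$, $r_n=n^{-1/4}$, $b_n=\Lambda n^{-1/2}$.

**The number of fits.** For $\delta\varepsilon\le\Delta$, part (d) uses
$$ST=O\big(\Delta\Lambda^2\delta^{-1}\varepsilon^{-3}\big)$$
fits. This is the optimal order for stochastic first-order methods on Lipschitz functions (Cutkosky et al., 2023). On the instance of Proposition 1, taking $\varepsilon=1/8$ and using Markov's inequality gives success probability at least $3/4$. The number of fits is then an absolute constant, whereas the methods of that proposition need more than $d/4$.

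**The constant $\Lambda$.** Suppose $\eta$ is standard Gaussian and $a(z)\le a_0+a_1\|z\|$. Then one may take
$$\Lambda=L_e\big(a_0+a_1(\sqrt q+\ell)\big).$$
Indeed, integration by parts shows that $m_2=\int\|z\|^2p_{\theta,E}\,d\eta$ satisfies $m_2\le q+\ell\sqrt{m_2}$. The Lipschitz bound in the proof of Arbel et al. grows exponentially with $\sqrt q$.

### 3.3 Piecewise smooth networks

For the usual architectures there is an exact replacement for (2). We need two standard notions.

A set-valued map $D$ with nonempty compact values is a **conservative field** for a locally Lipschitz function $f$ if it is locally bounded, has a closed graph, and satisfies the chain rule. This means that along every absolutely continuous curve, for almost every $t$,
$$\tfrac d{dt}f(w(t))=\langle\xi,\dot w(t)\rangle\quad\text{for all }\xi\in D(w(t))$$
(Bolte and Pauwels, 2021). **Definable** refers to a fixed o-minimal structure on the real field that contains the exponential (van den Dries, 1998).

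Let $\mathcal E=\{E_\psi:\psi\in\mathbb R^k\}$. Write $\omega=(\psi,A)$, $w=(\theta,\omega)$, $s=(x,z)$, $\mu=\mathbb P\otimes\eta$, and
$$f(w,s)=1-E_\psi(x)-A-e^{-E_\psi(G_\theta(z))-A},\qquad F(w)=\int f(w,s)\,d\mu(s).$$
Thus $F(w)=\mathcal F(\theta,E_\psi,A)$.

**Assumption (II).** There is a compact set $\Psi$ with $\mathcal E=\{E_\psi:\psi\in\Psi\}$. There is a convex-valued map $D(w,s)$ such that:

1. $f$ and $D$ are definable.
2. $D(\cdot,s)$ is conservative for $f(\cdot,s)$ for every $s$, and backpropagation returns a Borel selection of $D$.
3. For $w$ in any bounded set, the elements of $D(w,s)$ are bounded by a function of $s$ in $L^2(\mu)$.

Conditions 1 and 2 hold for networks built from affine maps, ReLU, leaky ReLU, max-pooling, $\tanh$ and weight clipping, with $D$ the convex hull of the set given by the chain rule (Bolte and Pauwels, 2021). Condition 3 then holds for Gaussian latents and data with a finite second moment. Nothing definable is asked of $\mu$, and $F$ need not be definable.

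Call $\omega=(\psi,A)$ *optimal at $\theta$* if $\psi\in\Psi$ and $F(\theta,\omega)=\mathcal K(\theta)$. Let $\bar D(w)$ be the set of integrals of measurable selections of $D(w,\cdot)$, and define
$$R(\theta)=\operatorname{conv}\{g:\ (g,0)\in\bar D(\theta,\omega)\text{ for some }\omega\text{ optimal at }\theta\}.$$

**Theorem 3.** *Assume (I) and (II).*

*(a) $R$ is a conservative field for $\mathcal K$.*

*(b) For almost every $\theta$, the following holds for every optimal $\omega$. There is a measurable selection $(\xi^\theta(s),\xi^\omega(s))\in D(\theta,\omega,s)$ with $\int\xi^\omega d\mu=0$, and every such selection satisfies*
$$\nabla\mathcal K(\theta)=\int\xi^\theta(s)\,d\mu(s). \tag{5}$$

*(c) Consider this estimate at $y$. Draw $\theta=y+ru$ and take a $1/m$-optimal fit $\omega_0$ to $\mathbb G_\theta$ itself, with $\psi_0\in\Psi$. Run one sweep on $-F(\theta,\cdot)$ from $\omega_0$, with radius $m^{-1/2}$ and length $m$, using backpropagation on fresh samples. Return the average of the $\theta$-components of the backpropagated gradients of $f$. For all $r>0$, $0<b\le\Lambda$ and $C<\infty$, a suitable scale and any large enough $m$ give (4) for all $\|y\|\le C$. Consequently, Theorem 2(c) and (d) also hold for this estimate.*

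The proof is in Appendix B. When the networks are continuously differentiable and $D$ is the gradient, (5) is (2). Part (c) uses fits to the unperturbed base, as Arbel et al. do. It does not contradict Proposition 1, because the extra sweep looks at the data.

**What is not claimed.** Like the earlier theorem, ours presuppose a global maximization over the energies, and we do not bound its cost. We need only an approximate maximizer. In Theorem 2 the required accuracy is explicit, of order $\delta\varepsilon^3/(\Lambda^2d)$ for small $\delta$. In Theorem 3(c) we have no explicit bound on $m$. Neither theorem asserts local minimality.

## 4 Related work

**Gradients of adversarial losses.** Sanjabi et al. (2018) and Chu et al. (2020) obtain smooth losses by regularizing the transport problem or by imposing smoothness on the critic. Houdard et al. (2021) show that the envelope formula fails for a point mass under the Wasserstein loss, and recover a formula for an entropically regularized cost. Proposition 1 and the first example in Section 5 adapt their construction. Adding noise to generated samples is an older device (Arjovsky and Bottou, 2017; Sønderby et al., 2017). Our guarantees concern the original, unregularized loss.

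**Nonsmooth envelope theorems.** The set $R$ is the parametric optimality formula of Pauwels (2023). He proved that it is conservative when the objective is definable, and that this can fail without definability. Bolte et al. (2026) treat constrained definable problems. Bolte et al. (2023) show that conservative fields can be integrated, a fact we use. The new point in Theorem 3 is that a definable *integrand* suffices, whatever the measure. The tool is Lemma 5, which reduces an arbitrary measure to countably many samples.

**Nonsmooth optimization.** For a $\rho$-weakly convex loss, Davis and Drusvyatskiy (2019) reach a point within $O(\varepsilon/\rho)$ of an $\varepsilon$-stationary point in $O(\varepsilon^{-4})$ steps. This is the theory behind the earlier theorem. Such a point is $(O(\varepsilon/\rho),\varepsilon)$-stationary, and Theorem 2(d) gives this last property at the same rate without weak convexity. The stronger property cannot be reached at a dimension-free cost for general Lipschitz functions (Kornowski and Shamir, 2022). Convergence to local minimizers is known for generic definable weakly convex functions (Bianchi et al., 2021; Davis et al., 2021).

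Our outer iterations are borrowed. The argument for Theorem 2(c) follows the vanishing-smoothing method of Gupal (1977). The sweep and its analysis are due to Cutkosky et al. (2023), and Kornowski et al. (2024) used it with inexact gradients. The missing ingredient for KALE was an estimate satisfying (4). The closest minimax result we know is that of Shi and Luo (2026). They apply randomized smoothing to Lipschitz objectives that are concave in the inner variable, and their bounds, which include the inner work, depend on the dimension.

## 5 Examples

**A crease on the support.** Let $G_\theta(z)=(\theta,z)$ with $z$ standard Gaussian, and let $E_\psi(x)=-|x_1-\psi|$ with $\psi$ clipped to $[-1,1]$. This energy has two ReLU units. Suppose the first coordinate of the data has a continuous, strictly increasing distribution function $\Phi$. For $|\theta|<1$ and $|\psi|\le1$,
$$\mathcal L(\theta,E_\psi)=\int|x_1-\psi|\,d\mathbb P-|\theta-\psi|.$$
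The unique maximizer is $\psi=\theta$, so $\mathcal K'(\theta)=2\Phi(\theta)-1$.

Any fixed convention for the slope at the crease turns (2) into a constant. Hence (2) is wrong at all but at most one $\theta\in(-1,1)$. By contrast,
$$\bar D(\theta,\theta,0)=\{(-c,\ 2\Phi(\theta)-1+c,\ 0):|c|\le1\}.$$
Making the second coordinate vanish gives $2\Phi(\theta)-1$ in the first, as (5) asserts.

**Stationarity is the right conclusion.** If $\mathcal E$ consists of the identity on $\mathbb R$, $\mathbb P$ is the point mass at $0$, and $G_\theta(z)=h(\theta)$, then $\mathcal K=h$. So every Lipschitz function is a KALE. The choice $h=\tanh^3$ meets all the hypotheses of the earlier theorem. For $\theta>0$ we have $0<h'(\theta)\le3\theta$. Gradient descent from any $\theta_0>0$, with nonsummable steps below $1/3$, therefore converges to $0$, which is not a local optimum.

## A Lipschitz energies and generators

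We use two elementary facts about the average $H_r(y)=\mathbb EH(y+ru)$. Moving a derivative onto $\varphi$ gives
$$\|\nabla H_r\|\le\frac\kappa r\sup|H|,\qquad \|\nabla^2H_r\|_{\rm op}\le\frac\kappa r\operatorname{Lip}(H). \tag{6}$$
Also $\nabla\mathcal K_r(y)=\mathbb E\nabla\mathcal K(y+ru)\in\partial_r\mathcal K(y)$ once $\mathcal K$ is known to be Lipschitz.

**Proof of Theorem 2(a).** Fix $E$ and write $Z(\theta)=Z(\theta,E)$. The bound
$$e^{-E(G_\theta(z))}\le e^{-E(G_\theta(0))}e^{\ell\|z\|}$$
shows that $Z$ is finite and continuous. Along a segment $(\theta_t)_{t\in[0,1]}$, Fubini's theorem and (1) give
$$|Z(\theta_1)-Z(\theta_0)|\le\Lambda\|\theta_1-\theta_0\|\int_0^1Z(\theta_t)\,dt .$$
Thus $Z$ is locally Lipschitz with $\|\nabla Z\|\le\Lambda Z$ almost everywhere, and $\log Z$ is $\Lambda$-Lipschitz. By Jensen's inequality,
$$\mathcal L(\theta,E)\le L_e\Big(\int\|G_\theta(z)\|\,d\eta+\int\|x\|\,d\mathbb P\Big)<\infty.$$
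So $\mathcal K$ is a finite supremum of $\Lambda$-Lipschitz functions. ∎

**Proof of Theorem 2(b).** Write $Z^\sigma,\mathcal L^\sigma,\mathcal F^\sigma,\mathcal K^\sigma$ for the quantities attached to the base $\mathbb G^\sigma_\theta$, so that $Z^\sigma(\theta,E)=\mathbb EZ(\theta+\sigma u,E)$. Put $\rho=2\kappa\Lambda/\sigma$. Then (3) gives
$$\rho\ge16\Lambda^2,\qquad\tau=\frac{b^2}{36\rho}\le\frac1{576},\qquad\sigma\le r.$$

*Step 1: the perturbed loss.* Since $\log Z$ is $\Lambda$-Lipschitz, so are $\log Z^\sigma$ and $\mathcal K^\sigma$. For the same reason,
$$|\mathcal K^\sigma-\mathcal K|\le\Lambda\sigma,\qquad Z(\theta+\sigma u,E)\le e^{2\Lambda\sigma}Z^\sigma(\theta,E)\quad(\|u\|\le1). \tag{7}$$
The function $Z^\sigma$ is smooth in $\theta$. For a unit vector $e$,
$$|\partial_e^2Z^\sigma(\theta)|=\frac1\sigma\Big|\int\partial_eZ(\theta+\sigma u)\,\partial_e\varphi(u)\,du\Big|\le\frac{\kappa\Lambda e^{2\Lambda\sigma}}{\sigma}Z^\sigma(\theta)\le\rho Z^\sigma(\theta).$$
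Therefore
$$\partial_e^2\mathcal L^\sigma=-\frac{\partial_e^2Z^\sigma}{Z^\sigma}+\Big(\frac{\partial_eZ^\sigma}{Z^\sigma}\Big)^2\ge-\rho\qquad\text{for every }E\in\mathcal E. \tag{8}$$

*Step 2: conditioning on the fit.* Fix $\theta$ and $(E,A)$, and put $\lambda=e^{-A}Z^\sigma(\theta,E)$. We have
$$\mathcal F^\sigma=\mathcal L^\sigma-(\lambda-1-\log\lambda),\qquad \lambda-1-\log\lambda\ge\frac{(\lambda-1)^2}{2\max(1,\lambda)}.$$
Hence $\tau$-optimality implies
$$\mathcal L^\sigma(\theta,E)\ge\mathcal K^\sigma(\theta)-\tau,\qquad|\lambda-1|\le3\sqrt\tau\le\tfrac18 .$$

For fixed $z$, differentiation in $\theta$ commutes with averaging over $u$, since the integrand is locally Lipschitz. The resulting derivative is locally dominated by a multiple of $a(z)e^{\ell\|z\|}$, so it also commutes with the integral in $z$. Each summand of $g$ therefore has conditional mean
$$-e^{-A}\nabla_\theta Z^\sigma(\theta,E)=\lambda\nabla_\theta\mathcal L^\sigma(\theta,E),$$
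which has norm at most $\lambda\Lambda$. By (1) and (7), its conditional second moment is at most $\lambda^2e^{4\Lambda\sigma}V^2$. The summands are conditionally independent, so
$$\mathbb E\|g\|^2\le(9/8)^2\big(\Lambda^2+e^{1/2}V^2/M\big)\le4\Lambda^2.$$
Let $\bar g=\mathbb E\nabla_\theta\mathcal L^\sigma(\theta,E)$, the expectation being over $\theta$ and the fit. Then $\|\mathbb Eg-\bar g\|\le3\Lambda\sqrt\tau\le b/8$.

*Step 3: the outer average.* By (8), for every $h$,
$$\mathcal K^\sigma(\theta+h)\ge\mathcal L^\sigma(\theta+h,E)\ge\mathcal K^\sigma(\theta)-\tau+\langle\nabla_\theta\mathcal L^\sigma(\theta,E),h\rangle-\tfrac\rho2\|h\|^2 .$$
Take expectations, and write $J=(\mathcal K^\sigma)_r$:
$$J(y+h)\ge J(y)-\tau+\langle\bar g,h\rangle-\tfrac\rho2\|h\|^2.$$
By (6), $\|\nabla^2J\|_{\rm op}\le\kappa\Lambda/r\le\rho$. Comparing with the Taylor expansion of $J$ gives
$$\langle\bar g-\nabla J(y),h\rangle\le\tau+\rho\|h\|^2.$$
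Choosing $\|h\|=\sqrt{\tau/\rho}$ yields $\|\bar g-\nabla J(y)\|\le2\sqrt{\tau\rho}=b/3$. By (6) and (7), $\|\nabla J-\nabla\mathcal K_r\|\le\kappa\Lambda\sigma/r\le b/3$. The three errors sum to less than $b$, which proves (4).

Finally, $\nabla\mathcal K_r(y)=-r^{-1}\int\mathcal K(y+ru)\nabla\varphi(u)\,du$. At a point of differentiability, inserting the first-order expansion of $\mathcal K$ shows that this tends to $\nabla\mathcal K(y)$. ∎

The next two proofs use Algorithm 1 only through (4), applied conditionally on the past.

**Proof of Theorem 2(c).** We have $|\mathcal K_r-\mathcal K_{r'}|\le\Lambda|r-r'|$. Together with (4) and (6), this gives
$$\mathbb E_n\mathcal K_{r_{n+1}}(\theta_{n+1})\le\mathcal K_{r_n}(\theta_n)-\gamma_n\|\nabla\mathcal K_{r_n}(\theta_n)\|^2+\Lambda\gamma_nb_n+2\kappa\Lambda^3\frac{\gamma_n^2}{r_n}+\Lambda(r_n-r_{n+1}),$$
where $\mathbb E_n$ conditions on the past. The last three terms are summable and $\mathcal K_r\ge\inf\mathcal K$. By the theorem of Robbins and Siegmund (1971), almost surely $\mathcal K_{r_n}(\theta_n)$ converges and
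$$\sum_n\gamma_n\|\nabla\mathcal K_{r_n}(\theta_n)\|^2<\infty. \tag{9}$$
So $\mathcal K(\theta_n)$ converges too. The martingale $\sum\gamma_n(g_n-\mathbb E_ng_n)$ is bounded in $L^2$ and converges almost surely. Fix a path with these properties.

Suppose an accumulation point $\bar\theta$ is not stationary. By upper semicontinuity, there are $c,\zeta>0$ with $\operatorname{dist}(0,\partial_{2\zeta}\mathcal K(\bar\theta))\ge c$. Let $U$ be the ball of radius $\zeta$ about $\bar\theta$. For large $n$ we have $\|\nabla\mathcal K_{r_n}\|\ge c$ on $U$, so (9) gives
$$\sum_n\gamma_n\mathbf 1\{\theta_n\in U\}<\infty.$$
Since $\sum\gamma_n=\infty$, the sequence leaves $U$ infinitely often.

Take a large $n$ with $\|\theta_n-\bar\theta\|\le\zeta/2$, and let $n'>n$ be the next index outside $U$. Then
$$\frac\zeta2\le\|\theta_{n'}-\theta_n\|\le2\Lambda\sum_{j\ge n}\gamma_j\mathbf 1\{\theta_j\in U\}+\Big\|\sum_{j=n}^{n'-1}\gamma_j(g_j-\mathbb E_jg_j)\Big\|.$$
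The right side tends to $0$ as $n\to\infty$, a contradiction. ∎

**Proof of Theorem 2(d).** The identity
$$\mathbb E\langle\nabla\mathcal K_r(y_t),v_t\rangle=\mathbb E[\mathcal K_r(x_t)-\mathcal K_r(x_{t-1})]$$
and (4) show that Lemma 4 below applies to each sweep, with $H=\mathcal K_r$ and $B=2\Lambda$. Also by (4) and orthogonality of martingale differences,
$$\mathbb E\Big\|\frac1T\sum_t\big(g_t-\nabla\mathcal K_r(y_t)\big)\Big\|\le b+\frac{2\Lambda}{\sqrt T}.$$
All $y_t$ lie within $\delta/2$ of the start $x_0$ of the sweep, and $r\le\delta/2$. Hence $\frac1T\sum_t\nabla\mathcal K_r(y_t)\in\partial_\delta\mathcal K(x_0)$.

Average over the sweeps. The values of $\mathcal K_r$ telescope, and $\mathcal K_r(\theta_0)-\inf\mathcal K_r\le\Delta+\Lambda r\le2\Delta$. Thus
$$\mathbb E\operatorname{dist}(0,\partial_\delta\mathcal K(\hat\theta))\le\frac{4\Delta}{\delta S}+\frac{4\Lambda}{\sqrt T}+2b\le\varepsilon.\qquad∎$$

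**Lemma 4** (after Cutkosky et al., 2023)**.** *Suppose that in a sweep $\mathbb E\|g_t\|^2\le B^2$ and*
$$\mathbb E[H(x_t)-H(x_{t-1})]\le\mathbb E\langle g_t,v_t\rangle+b\zeta/T$$
*for all $t$. Then*
$$\mathbb E\Big\|\frac1T\sum_tg_t\Big\|\le\frac{\mathbb E[H(x_0)-H(x_T)]}\zeta+\frac B{\sqrt T}+b .$$

*Proof.* Let $\beta=\zeta/(BT^{3/2})$ and $\|v\|\le\zeta/T$. Since projection is nonexpansive,
$$2\beta\langle g_t,v_t-v\rangle\le\|v_t-v\|^2-\|v_{t+1}-v\|^2+\beta^2\|g_t\|^2.$$
Sum over $t$, and choose $v$ of norm $\zeta/T$ opposite to $\sum_tg_t$:
$$\sum_t\langle g_t,v_t\rangle+\frac\zeta T\Big\|\sum_tg_t\Big\|\le\frac{\zeta^2}{2\beta T^2}+\frac\beta2\sum_t\|g_t\|^2 .$$
The expectation of the right side is at most $\zeta B/\sqrt T$. Apply the hypothesis and divide by $\zeta$. ∎

## B Piecewise smooth networks

We use three published results.

**(F1)** If a definable function has a definable conservative field, then its domain has a finite partition into definable $C^1$ manifolds with the following property. At each point, all elements of the field have the same projection onto the tangent space of the manifold through that point (Bolte and Pauwels, 2021, Theorem 4).

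**(F2)** Any finite family of definable subsets of Euclidean space has a compatible cylindrical decomposition into $C^1$ cells (van den Dries, 1998, Chapter 7). Projection onto the first $d$ coordinates maps each cell submersively onto a cell of a decomposition of $\mathbb R^d$.

**(F3)** If a jointly measurable family of convex-valued conservative fields is locally dominated by an integrable function, then its integral is a conservative field for the integrated function (Bolte et al., 2023, Section 3.2). In particular, $F$ is locally Lipschitz and $\bar D$ is a convex-valued conservative field for $F$.

We also need a compactness remark. The identity $F(\theta,\psi,0)-F(\theta,\psi,1)=1-(1-e^{-1})Z(\theta,E_\psi)$ shows that $Z$ is jointly continuous. Hence optimal $\omega$ exist. For a $1$-optimal fit, $\lambda=e^{-A}Z$ satisfies $\lambda-1-\log\lambda\le1$. So such fits with $\psi\in\Psi$ stay in a bounded set when $\theta$ does.

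**Proof of Theorem 3(a) and (b).**

*Step 1: $R$ has nonempty values.* Let $\omega$ be optimal at $\theta$ and put $w=(\theta,\omega)$. Suppose no element of $\bar D(w)$ has zero $\omega$-component. Separation gives a direction $h'$ with $\langle\xi,(0,h')\rangle>0$ for all $\xi\in\bar D(w)$. By upper semicontinuity and the chain rule, $F(\theta,\omega+th')>F(w)=\mathcal K(\theta)$ for small $t>0$. This is impossible.

Thus each optimal $\omega$ contributes an element to $R(\theta)$. The map $R$ is locally bounded and has a closed graph, because this is true of $\bar D$ and of the set of optimal $\omega$.

*Step 2: countably many decompositions.* Let $s_1,s_2,\dots$ be given by Lemma 5 below. Apply (F1) to each $D(\cdot,s_i)$. By (F2), choose for each $N$ a cell decomposition of $w$-space compatible with the first $N$ of these partitions. Let $Y_N(\theta)$ be the cell containing $\theta$ in the induced decomposition of $\mathbb R^d$. Call $h\in\mathbb R^d$ *admissible at $\theta$* if it is tangent to $Y_N(\theta)$ at $\theta$ for every $N$.

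*Step 3: admissible directions lift.* Let $h$ be admissible at $\theta$, let $\omega$ be optimal, and let $(g,0)\in\bar D(w)$. Consider
$$\mathcal A_N=\{h':\ \langle\xi-\xi',(h,h')\rangle=0\ \text{ for all }\xi,\xi'\in D(w,s_i),\ i\le N\}.$$
The cell containing $w$ projects submersively onto $Y_N(\theta)$, so it has a tangent vector of the form $(h,h')$. By (F1), this $h'$ belongs to $\mathcal A_N$. The $\mathcal A_N$ are therefore nonempty, decreasing affine subspaces of a finite-dimensional space. They stabilize, and so have a common element $h'$. Put $v=(h,h')$.

The set of $s$ for which $\langle\cdot,v\rangle$ is not constant on $D(w,s)$ is definable and contains no $s_i$. By Lemma 5 it is $\mu$-null. Hence $\langle\cdot,v\rangle$ is constant on $\bar D(w)$, with value $\langle(g,0),v\rangle=\langle g,h\rangle$.

The chain rule along the line $w+tv$ and upper semicontinuity of $\bar D$ now give
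$$\mathcal K(\theta+th)\ge F(w+tv)=\mathcal K(\theta)+t\langle g,h\rangle+o(|t|)$$
for both signs of $t$. Consequently,
$$\frac d{dt}\mathcal K(\theta+th)\Big|_{t=0}=\langle g,h\rangle\quad\text{for all }g\in R(\theta), \tag{10}$$
whenever $h$ is admissible and the derivative exists.

*Step 4: conclusion.* For almost every $\theta$, all the cells $Y_N(\theta)$ are open and $\mathcal K$ is differentiable at $\theta$. Then every direction is admissible, and (10) gives $R(\theta)=\{\nabla\mathcal K(\theta)\}$. Together with Step 1, this proves (b).

Now let $\theta(t)$ be absolutely continuous. If $\dot\theta(t)$ exists and $t$ is a non-isolated point of the preimage of a cell, then $\dot\theta(t)$ is tangent to that cell. There are countably many cells, and each preimage has countably many isolated points. So $\dot\theta(t)$ is admissible for almost every $t$.

For almost every $t$, the function $\mathcal K\circ\theta$ is also differentiable. Since $\mathcal K$ is Lipschitz, its derivative along the line through $\theta(t)$ in the direction $\dot\theta(t)$ then exists and has the same value. Thus (10) is the chain rule required in (a). ∎

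**Proof of Theorem 3(c).** Restrict $\theta$ to the ball of radius $C+r$. All points visited by the sweep lie in a bounded set that does not depend on $m$. Let $B$ be a positive bound on the $L^2(\mu)$ norm of the dominating function on this set, and use it as the scale.

Let $(g^\theta,g^\omega)$ be the average of the $m$ backpropagated gradients. Let $(\tilde g^\theta,\tilde g^\omega)$ be the average of their conditional means. Then
$$\mathbb E\|(g^\theta,g^\omega)-(\tilde g^\theta,\tilde g^\omega)\|^2\le\frac{B^2}m,\qquad(\tilde g^\theta,\tilde g^\omega)\in\operatorname{conv}\bigcup_{\|\omega-\omega_0\|\le m^{-1/2}}\bar D(\theta,\omega).$$
The chain rule for $\bar D$ along each step shows that Lemma 4 applies with $H=-F(\theta,\cdot)$ and $b=0$. The function $F(\theta,\cdot)$ can increase by at most $1/m$ from $\omega_0$. Therefore
$$\mathbb E\|\tilde g^\omega\|\le(1+2B)/\sqrt m. \tag{11}$$

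Fix $\theta$ with $R(\theta)=\{\nabla\mathcal K(\theta)\}$. We claim that for each $\epsilon>0$ there is $\epsilon'>0$ with the following property. If $\omega_0$ is $\epsilon'$-optimal with $\psi_0\in\Psi$, and
$$(\xi^\theta,\xi^\omega)\in\operatorname{conv}\bigcup_{\|\omega-\omega_0\|\le\epsilon'}\bar D(\theta,\omega),\qquad\|\xi^\omega\|\le\epsilon',$$
then $\|\xi^\theta-\nabla\mathcal K(\theta)\|\le\epsilon$.

If not, take counterexamples with $\epsilon'\to0$. Along a subsequence, $\omega_0$ converges to an optimal $\omega$. Since $\bar D$ is upper semicontinuous and convex-valued, a further subsequence of $(\xi^\theta,\xi^\omega)$ converges to some $(g,0)\in\bar D(\theta,\omega)$ with $g\ne\nabla\mathcal K(\theta)$. This contradicts the choice of $\theta$.

Let $e_m(\theta)$ be the supremum of $\mathbb E\|g^\theta-\nabla\mathcal K(\theta)\|^2$ over all allowed $\omega_0$. As the supremum of a jointly Borel function over a Borel family, it is Lebesgue measurable. It is at most $(B+\Lambda)^2$. By the claim, (11) and Markov's inequality, $e_m(\theta)\to0$ for almost every $\theta$.

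For $\theta=y+ru$ with $\|y\|\le C$, dominated convergence now gives
$$\mathbb E\|g^\theta-\nabla\mathcal K(y+ru)\|^2\le r^{-d}\|\varphi\|_\infty\int_{\|\theta\|\le C+r}e_m(\theta)\,d\theta\longrightarrow0 .$$
Once the right side is at most $b^2$, both inequalities in (4) follow. For Theorem 2(c), choose $m$ at step $n$ using $C=\lceil\|\theta_n\|\rceil$. For Theorem 2(d), take $C=\|\theta_0\|+S\delta/2$. ∎

**Lemma 5.** *For every Borel probability measure $\mu$ on a Euclidean space, there is a countable set that meets every definable set of positive $\mu$-measure.*

*Proof.* We show by induction on $\dim X$ that each definable set $X$ contains a countable set $Q_X$ meeting every definable $W\subset X$ with $\mu(W)>0$. If $X$ is finite, take $Q_X=X$.

Otherwise, among countable families of definable subsets of $X$ of smaller dimension, choose one, $(X_j)$, whose union has maximal measure. The supremum is attained because a countable union of such families is again one. Decompose $X$ into cells, and let $Q$ be a countable subset of $X$ that is dense in each cell. Put $Q_X=Q\cup\bigcup_jQ_{X_j}$.

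Let $W\subset X$ be definable with $\mu(W)>0$. If $\dim W=\dim X$, then $W$ has nonempty interior in some cell, and so meets $Q$. If $\dim W<\dim X$, maximality gives $\mu(W\setminus\bigcup_jX_j)=0$. Then $\mu(W\cap X_j)>0$ for some $j$, and $W$ meets $Q_{X_j}$. ∎

## C Proof of Proposition 1

Here
$$\mathcal L(\theta,E_\psi)=\|x^\star-\psi\|-\|\theta-\psi\|\le\|x^\star-\theta\|,$$
with equality at $\psi=\theta$. So $\mathcal K(\theta)=\|x^\star-\theta\|$, and a request at $\theta$ reveals only $\langle\theta,x^\star\rangle$.

If $\|\theta-x^\star\|>2\delta$, every gradient in the $\delta$-ball about $\theta$ has inner product at least $\sqrt3/2$ with the unit vector along $\theta-x^\star$. A $(\delta,\frac12)$-stationary output must therefore be within $2\delta$ of $x^\star$.

Draw $x^\star$ uniformly from the sphere of radius $4\delta$ and condition on the method's internal randomness. By revealing extra information if necessary, we may suppose that the method learns the coordinates of $x^\star$ along $n=\lfloor d/4\rfloor$ adaptively chosen orthonormal vectors.

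After $j$ requests, the unrevealed component is conditionally uniform on a sphere in a space of dimension $d-j$. The next request multiplies its expected squared norm by $1-1/(d-j)$. Write $x^\star=x_\parallel+x_\perp$ for the final revealed and unrevealed parts. Then
$$\mathbb E\|x_\parallel\|^2=16\delta^2n/d\le4\delta^2.$$
By Markov's inequality, the event $\|x_\perp\|\le2\delta$, which is the event $\|x_\parallel\|^2\ge12\delta^2$, has probability at most $1/3$.

Outside this event, the two equally likely candidates $x_\parallel\pm x_\perp$ are more than $4\delta$ apart, so the output is within $2\delta$ of at most one of them. The average success probability is thus at most $\frac13+\frac12\cdot\frac23=\frac23$, and some $x^\star$ does no better than the average. ∎
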